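# How Much of an Outlier Must Be Read to Find Its Root Cause?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear causal model with an unknown, possibly cyclic graph, the precision matrix turns one outlier into a shortlist of root causes. We ask how many of the outlier's $p$ coordinates must be measured for this, once a single coordinate has raised an alarm. With one root cause, negligible noise, and at most $D$ non-zero entries per row of the precision matrix, $O(D\log p/\log D+D^2)$ adaptive reads reconstruct the whole outlier, and the first term is optimal. For a significant alarm of $z$ standard deviations in a sparse, well-conditioned Gaussian model, the worst-case answer is $1+\sqrt p/z$ up to logarithmic factors. The upper bounds allow cycles and hidden variables and need no graph, whereas the $\sqrt p/z$ lower bound holds even for a known acyclic model. Without a bound on the condition number, linearly many reads can be necessary for arbitrarily large $z$.

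## 1 INTRODUCTION

The diagnosis of a failure usually starts from one symptom, such as a slow web page or an abnormal laboratory value. Each further measurement has a cost: a trace must be retrieved, or an assay must be run. Data on normal operation can be collected in advance, but the incident has to be measured while someone waits for the answer.

Existing work approaches this situation from two sides. One side minimizes the number of measurements in a known graph. Ikram et al. (2025) show that $\Theta(\log p+d\log_{1+d}p)$ marginal invariance tests are necessary and sufficient to locate a single root cause in a known acyclic graph with degree bound $d$. Courtiel et al. (2023) study the analogous search for a faulty software version, and Lecomte et al. (2020) locate the source of a diffusion on a path from noisy arrival times. The first two works assume that a test reveals whether a node is downstream of the root cause. In a strongly connected graph this carries no information, since every node is downstream. With a single anomalous sample it is also unavailable wherever the effect is smaller than the noise.

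The other side dispenses with the graph but takes complete anomalous samples as input (Li et al., 2025; Guo et al., 2026). Our starting point is the result of Schkoda and Janzing (2026): even with cycles, the product of the precision matrix and the outlier is extreme only at the root causes and their parents. Their method reads $p$ numbers to produce a handful.

We determine how many of these reads are needed. The key observation is that the precision matrix can be applied to a *guess* of the outlier, which then indicates where to measure. For strong alarms, this extends logarithmic search to unknown cyclic graphs with hidden variables. For weaker alarms, logarithmic search is impossible even in known acyclic graphs, and we find the square-root law that replaces it. To our knowledge, neither result was known.

Checking a majority guess against a short certificate is a classical device of query learning (Moshkov, 1983; Littlestone, 1988; Hegedűs, 1995), and our noiseless argument adapts it. Combining random with directed queries is reminiscent of Aldous (1983). The new ingredients are a flux inequality that makes the search work under noise, and the models showing that the resulting rate is optimal.

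## 2 NOTATION AND MODEL

We use the model of Schkoda and Janzing (2026). The normal and anomalous regimes are
$$Z=AZ+N,\qquad \tilde Z=A\tilde Z+N'+\Delta,$$
where $A$ has zero diagonal and $I-A$ is invertible. The noise $N$ is centered, with uncorrelated components of variances $\sigma_r^2>0$, and $N'$ is a copy of $N$. The root causes are the nodes $r$ with $\Delta_r\ne0$. We assume neither acyclicity nor stability.

Only $p$ coordinates of $Z$, denoted by $X$, are observable, and root causes may be hidden. If $g_r$ is the observable part of the $r$th column of $(I-A)^{-1}$, then
$$\tilde X=\mu+X',\qquad \mu=\sum_r\Delta_rg_r,\qquad X'\overset d=X.$$
The covariance matrix $\Sigma=\sum_r\sigma_r^2g_rg_r^T$ of $X$ is known, while $A$ is not. We standardize so that $\Sigma_{vv}=1$, and write $\Theta=\Sigma^{-1}$. With $\kappa$ the condition number of $\Sigma$, we have $1\le\Theta_{vv}\le\kappa$.

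The *score vector* is $\xi=\Theta\tilde X$. Its mean is $\xi'=\Theta\mu$, and we call $T=\operatorname{supp}\xi'$ the *shortlist*. Without hidden variables,
$$\xi'=(I-A)^T\operatorname{diag}(\sigma_r^{-2})\,\Delta,$$
so a single root cause $r$ has $T=\{r\}\cup\operatorname{pa}(r)$. With hidden variables, Schkoda and Janzing describe $T$ through zig-zag structures.

Sparsity is measured by
$$\operatorname{nb}(v)=\{u:\Theta_{vu}\neq0\},\qquad D\ge\max_v|\operatorname{nb}(v)|,\qquad D\ge 2 .$$
Without hidden variables, $\operatorname{nb}(v)$ contains at most $v$, its parents, its children, and their other parents.

**Lemma 2.1 (Shortlists are local).** *For every $A$ and Lebesgue-almost all noise variances, $\Theta_{uv}\ne0$ whenever $u,v\in\operatorname{supp}(\Theta g_r)$ for some $r$.*

We assume throughout that the variances are generic in this sense. Then $k$ root causes give $|T|\le kD$, and a single root cause gives $T\subseteq\operatorname{nb}(v)$ for every $v\in T$.

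A method is given $\Sigma$, an *alarm node* $t$, and the value $\tilde X_t$. It may then *read* further coordinates of the same sample $\tilde X$, choosing each in the light of earlier values. To *test* $v$ means to read $\operatorname{nb}(v)$, which reveals $\xi_v$ at a cost of at most $D$ reads. Proofs omitted from the main text are in the supplement.

## 3 ROOT CAUSE ANALYSIS VIA ADAPTIVE READS

### 3.1 Negligible Noise

We begin with one root cause and $\tilde X=\mu$. After rescaling, this is the limit of an infinitely strong perturbation.

**Example 1.** Take the cycle $1\to2\to\dots\to p\to1$ with equal noise variances, all weights equal to $a\in(0,1)$, and $t=p$. Every node is anomalous, wherever the root cause $r$ lies. However, $\mu_u$ is proportional to $a^{(u-r)\bmod p}$, so
$$\mu_p/\mu_u=a^{p-u}\ \text{ if } r\le u,\qquad \mu_p/\mu_u=a^{-u}\ \text{ if } r>u.$$
The values therefore permit a binary search, although the set of anomalous nodes does not.

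This search uses the graph. To do without it, let the outliers that are still possible vote on each coordinate, and collect the winning values in a vector $m$. This vector need not be a possible outlier. But it agrees with the alarm, so $m\ne0$, and hence $(\Theta m)_v\ne0$ for some $v$. If a test of $v$ confirms the vote, then $v\in T$. Otherwise the majority is refuted.

> **Applying the precision matrix to a majority guess yields a test that either finds the shortlist or eliminates most remaining explanations.**

**Theorem 3.1 (Logarithmically many reads).** *Suppose there is one root cause, $\tilde X=\mu$, and $\mu_t\ne0$. A deterministic method recovers all of $\mu$ and $\xi'$ with polynomially many arithmetic operations and at most*
$$\frac{2D}{\ln D}\,(\ln p+D\ln2)+D$$
*reads.*

*Proof.* For each node $j$, maintain the affine space
$$V_j=\{y:\ \operatorname{supp}(\Theta y)\subseteq\operatorname{nb}(j),\ \ y_u=\mu_u\text{ for }u=t\text{ and all read }u\}.$$
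Give $j$ the weight $2^{\dim V_j}$, or $0$ if $V_j$ is empty, and let $\omega$ be the total weight. Initially $\omega\le p2^D$. By Lemma 2.1, some $V_j$ contains $\mu$, so always $\omega\ge1$.

Say that $j$ *predicts* $a$ at $u$ if $y_u=a$ throughout $V_j$. Let $m_u$ be a value predicted at $u$ by the largest total weight, and put $\varepsilon=D^{-1/2}$.

Suppose first that, at some $u$, the weight predicting $m_u$ is at most $(1-\varepsilon)\omega$. Read $u$. Every space that did not predict the observed value becomes empty or loses a dimension, so the new weight is at most $(1-\varepsilon/2)\omega$. Thus $\ln\omega$ falls by at least $1/(2\sqrt D)\ge\ln D/(2D)$.

Otherwise, since $m_t=\mu_t\neq0$, we can choose $v$ with $(\Theta m)_v\ne0$ and test it. If $\mu_u\ne m_u$ for some $u\in\operatorname{nb}(v)$, the new weight is at most $\varepsilon\omega$. Then $\ln\omega$ again falls by at least $\ln D/(2D)$ per read. If all values agree, then $\xi'_v=(\Theta m)_v\ne0$ and we stop. This gives the bound on the reads.

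At the end, $T$ is contained in $S=\operatorname{nb}(v)$, which has been read. Hence $\xi'_S=\Sigma_{SS}^{-1}\mu_S$ determines $\xi'$, and $\mu=\Sigma\xi'$. All steps are linear algebra on the $p$ spaces $V_j$. ∎

If $A$ is known and nothing is hidden, the same proof applies with $I-A$ in place of $\Theta$ and the constraint $\operatorname{supp}((I-A)y)\subseteq\{j\}$ in $V_j$. For in-degree at most $d$, it finds the root cause itself with $O(d\log_{1+d}p)$ reads. So cycles do not increase the order of the search cost.

### 3.2 Alarms of Finite Strength

We now allow noise and several root causes. Fix $\tau>0$ and consider the event
$$E:\qquad |X'_v|\le\tau\quad\text{and}\quad|(\Theta X')_v|\le\tau\sqrt{\Theta_{vv}}\quad\text{for all }v .$$
By a union bound, $P(E)\ge1-\alpha$ for $\tau=\sqrt{2\ln(4p/\alpha)}$ if the noise is jointly Gaussian. For arbitrary noise, $\tau=\sqrt{2p/\alpha}$ suffices.

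Call $v$ *flagged* if $|\xi_v|>\tau\sqrt{\Theta_{vv}}$, that is, if the e-value of Schkoda and Janzing exceeds $\tau^2$. On $E$, every flagged node belongs to $T$.

Noise creates a new obstacle. A perturbation may split into many effects, each smaller than the noise, which reunite at the alarm. The majority guess may then have no extreme score at all. To control this, define
$$\theta_v=\sum_u|\Theta_{vu}|,\qquad K=\sum_v|\Sigma_{tv}|\,\theta_v,\qquad \pi_v=|\Sigma_{tv}|\,\theta_v/K .$$
Then $\pi$ is a probability distribution on the nodes. By Cauchy–Schwarz, $\theta_v\le\sqrt D/\lambda_{\min}(\Sigma)$ and $\sum_v|\Sigma_{tv}|\le\sqrt p\,\lambda_{\max}(\Sigma)$. Therefore
$$K\le\kappa\sqrt{pD}.\tag{1}$$

For any vector $w$, the identity $w_t=\sum_v\Sigma_{tv}(\Theta w)_v$ divides the value at the alarm among the nodes. The region where $w$ is visible can receive a large share only if it has large $\pi$-mass, however large $w$ is there.

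**Lemma 3.2 (Flux inequality).** *Let $|w_t|\le a$. Let $U$ contain every $v$ such that $|w_u|>a$ for some $u\in\operatorname{nb}(v)$. Then*
$$\Big|\sum_{v\in U}\Sigma_{tv}(\Theta w)_v\Big|\le aK\,\pi(U).$$

*Proof.* Write $w=w'+w''$, where $w'$ keeps exactly the entries larger than $a$ in absolute value. The vector $\Theta w'$ vanishes outside $U$, so
$$\sum_{v\in U}\Sigma_{tv}(\Theta w')_v=(\Sigma\Theta w')_t=w'_t=0.$$
For the other part, $|(\Theta w'')_v|\le a\theta_v$. ∎

We apply this to the difference between a possible outlier and the majority guess. It shows that, whenever the guess suggests no test, a random test drawn from $\pi$ makes progress. We call such tests *blind*, and tests suggested by the guess *targeted*.

Let an integer $s\ge\max(1,|T|)$ and a number $\Lambda\ge\max_v|\xi'_v|$ be given, and set
$$H=s\log_2(2+4ps\Lambda/\tau).$$

**Theorem 3.3 (Explaining an alarm).** *Let $z\ge16s\tau\sqrt\kappa$. For every realization of the noise in $E$, Algorithm 1 below stops almost surely. It returns a set $F\subseteq T$ of flagged nodes with*
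$$\Big|\tilde X_t-\sum_{v\in F}\Sigma_{tv}\,\xi_v\Big|<z.$$
*It makes at most $H$ targeted tests and, in expectation, at most $22\tau KH/z$ blind tests. If $z>22\tau K$, it makes no blind test.*

If $|\tilde X_t|\ge z$, then $F$ contains some node $v$. With one root cause, all flagged nodes lie in $T\subseteq\operatorname{nb}(v)$, so $D$ further tests find them all. Together with (1), this gives the following.

**Corollary 3.4 (The same list from few reads).** *Suppose there is one root cause, $E$ holds, and $|\tilde X_t|\ge z\ge16s\tau\sqrt\kappa$. Then all nodes that the complete outlier would flag, together with their scores, are found with at most*
$$DH\Big(1+\frac{22\,\tau\kappa\sqrt{pD}}{z}\Big)+D^2$$
*reads in expectation.*

The values $\tilde X_v$ of the flagged nodes have been read as well. So the second step of Schkoda and Janzing, which discards nodes that are not themselves anomalous, needs no further reads.

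## 4 IMPLEMENTATION WITH FAMILY-WISE ERROR CONTROL

A *candidate* is a vector $y=\Sigma\eta$, where $\eta$ has at most $s$ non-zero entries, each an integer multiple of $\tau/s$ of absolute value at most $\Lambda$. A candidate *survives* as long as
$$|y_u-\tilde X_u|\le2\tau\quad\text{and}\quad|(\Theta y)_v-\xi_v|\le2\tau\sqrt{\Theta_{vv}}\tag{2}$$
for $u=t$, all read $u$, and all tested $v$. Write $\xi^F$ for the vector that equals $\xi$ on $F$ and is zero elsewhere.

**Algorithm 1 (Median search).**

1. Set $F=\emptyset$.
2. While $|\tilde X_t-(\Sigma\xi^F)_t|\ge z$:
   - Let $m$ be the coordinatewise lower median of the surviving candidates.
   - If some $v$ has $|(\Theta m-\xi^F)_v|>7\tau\theta_v$, select it (targeted). Otherwise draw $v\sim\pi$ (blind).
   - Test $v$, and add it to $F$ if it is flagged.
3. Return $F$.

Since $E$ concerns all nodes at once, adaptivity needs no further correction. The probability of reporting any node outside $T$ is at most $\alpha$. To ensure termination outside $E$, one aborts when no candidate survives or a read budget is exhausted.

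The distribution $\pi$ depends only on $\Sigma$ and $t$. For a given alarm node, the blind tests can therefore be drawn before the incident and installed as standing monitors. Only the at most $DH$ reads of the targeted tests have locations that depend on the incident.

Each round computes $p$ medians over at most $2^H$ candidates. For fixed $s$, this is polynomial in $p$ and $\Lambda/\tau$.

## 5 HARD INSTANCES

We say that a possibly randomized method *succeeds with $Q$ reads* on a family of models if, for each member, it makes at most $Q$ reads and names a node of $T$ with probability at least $1/2$. The three families constructed below are acyclic and Gaussian, with one root cause and no hidden variables.

The first family consists of trees that share a covariance matrix and differ only in the directions of their edges.

**Theorem 5.1 (Neighborhood size and adaptivity).** *Let $b\ge12$ and $L\ge1$ be integers, and let $p=1+b+\dots+b^L$. For every $z>0$, there is a family with $D=b+2$, $\kappa<2$ and $\mu_t=z$ on which success requires more than $bL/10$ reads. If the reads are fixed in advance, it requires more than $p/3$. Both bounds also hold when $\tilde X=\mu$.*

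Thus the term $D\log p/\log D$ in Theorem 3.1 is optimal.

The second family realizes the obstacle from Section 3.2. Each possible root cause spreads over one row of a grid, but the alarm sums the grid column by column. The wiring is the mesh of trees from parallel computing (Leighton, 1992).

**Theorem 5.2 (Weak alarms are expensive).** *Let $z\ge1$ and $p\ge2$. There is a family with common, known $A$ and noise variances, satisfying*
$$D=5,\qquad\kappa\le32\log_2^3p,\qquad|T|=1,\qquad\max_v|\xi'_v|\le\sqrt p,\qquad\mu_t\ge z,$$
*on which success requires at least*
$$\frac{\sqrt p}{60\,z\sqrt{\log_2p}}-1$$
*reads, provided this number is positive. For each $\varepsilon>0$, the same holds with $\kappa$ bounded by a constant depending only on $\varepsilon$ and the number of reads replaced by $c_\varepsilon p^{1/2-\varepsilon}/z-1$, where $c_\varepsilon>0$.*

This matches Corollary 3.4. Let $Q^*(p,z)$ be the least number of reads with which a method succeeds on all Gaussian models, with cycles and hidden variables allowed, that have one root cause, $D=5$, $\kappa\le32\log_2^3p$, $\max_v|\xi'_v|\le p$ and $|\mu_t|\ge z$.

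**Corollary 5.3 (Square-root law).** *There is a constant $C$ such that, for $p\ge 2$ and $C\log_2^2p\le z\le\sqrt p$,*
$$\frac{\sqrt p}{60\,z\log_2^{1/2}p}-1\ \le\ Q^*(p,z)\ \le\ \frac{C\sqrt p\,\log_2^{9/2}p}{z}.$$

*Proof.* The lower bound is Theorem 5.2. For the upper bound, take $\alpha=1/4$, $s=5$ and $\Lambda=p$. Then $\tau=O(\sqrt{\log p})$ and $H=O(\log p)$. For large $C$, on $E$ we have $|\tilde X_t|\ge z/2\ge16s\tau\sqrt\kappa$. Apply Corollary 3.4 with $z/2$, and abort after four times its bound. By Markov's inequality, the success probability is at least $(3/4)^2>1/2$. ∎

Finally, the dependence on the conditioning cannot be dropped. The third family hides the perturbation behind large noise terms that cancel at the alarm. It is a Gaussian version of Tseitin's (1968) formulas on expanders (Urquhart, 1987).

**Theorem 5.4 (Ill-conditioned models).** *There is $c>0$ such that, for infinitely many $p$ and every $z>0$, some family with common, known $A$ and noise variances, $D=7$ and $\mu_t=z$ requires at least $cp$ reads.*

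In the last two families, the standardized mean score $\xi'_r/\sqrt{\Theta_{rr}}$ of the root cause exceeds $z$. The root cause is thus easy to recognize once it is tested, and the difficulty lies in choosing where to look.

## 6 CONCLUSION AND LIMITATIONS

In a sparse, well-conditioned model, the shortlist of root causes can be found from a small part of one outlier. Strong alarms need logarithmically many reads. Under Gaussian noise, an alarm of $z\le\sqrt p$ standard deviations needs about $\sqrt p/z$ in the worst case. At a fixed sparsity of $\Theta$, cycles, hidden variables and ignorance of the graph change this rate by at most logarithmic factors.

We treat $\Sigma$ as known and do not bound the number of normal samples needed to estimate it. Hubs and extensive confounding make $D$ large, and Theorem 5.1 shows that large neighborhoods can force many reads. With several root causes, Theorem 3.3 explains the alarm but may miss those whose effects on it are small or cancel. The running time of Algorithm 1 is exponential in $s$, the logarithmic factors in Corollary 5.3 do not match, and we report no experiments.

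# Supplementary Material

## A PROOFS FOR THE UPPER BOUNDS

### A.1 Proof of Lemma 2.1

Fix all variances except $\sigma_r^2=1+c$. Let $\Theta_0$ be the precision matrix at $c=0$, and put $h=\Theta_0g_r$. The number $a=1+c\,g_r^Th$ equals $\det(\Sigma\Theta_0)$ and is therefore positive. By the Sherman–Morrison formula,
$$\Theta=\Theta_0-\frac ca\,hh^T,\qquad\Theta g_r=\frac ha .$$
So the support of $\Theta g_r$ does not depend on $c$. Since $c/a$ is strictly increasing in $c$, an entry $\Theta_{uv}$ with $h_uh_v\ne0$ vanishes for at most one $c$. Fubini's theorem and a union over $r,u,v$ finish the proof. ∎

### A.2 Proof of Theorem 3.3

Let $\mathcal C$ be the current set of survivors.

**A potential.** Round the entries of $\xi'$ toward zero to multiples of $\tau/s$, obtaining $\eta^*$. Since $|\Sigma_{uv}|\le1\le\Theta_{vv}$, the candidate $y^*=\Sigma\eta^*$ satisfies
$$|y^*_u-\mu_u|\le\tau,\qquad|\eta^*_v-\xi'_v|\le\tau\sqrt{\Theta_{vv}}$$
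for all $u,v$. On $E$, it therefore always satisfies (2). Moreover $F\subseteq T$, and there are at most $(1+2ps\Lambda/\tau)^s$ candidates. Hence
$$\Psi=\log_2|\mathcal C|+s-|F|$$
is non-increasing and stays in $[0,H]$.

**Exposure.** In a given round, say that $v$ *exposes* $y\in\mathcal C$ if at least one of the following holds:

- (a) $|y_u-m_u|>4\tau$ for some $u\in\operatorname{nb}(v)$;
- (b) $|(\Theta y-\xi^F)_v|>3\tau\sqrt{\Theta_{vv}}$.

Let $f_v$ be the fraction of $\mathcal C$ that $v$ exposes. At $t$ and at every read coordinate $u$, all survivors and their median lie within $2\tau$ of $\tilde X_u$. Consequently,
$$|y_u-m_u|\le4\tau\quad\text{for all such }u\text{ and all }y\in\mathcal C.\tag{3}$$

**Testing $v$ lowers $\Psi$ by at least $f_v$.** Suppose $v$ was tested before. Then (3) excludes (a). Also $|\xi_v-\xi^F_v|\le\tau\sqrt{\Theta_{vv}}$, whether or not $v$ is flagged, so (2) excludes (b). Thus $f_v=0$.

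If $v$ is new, then $\xi^F_v=0$, and there are three cases.

1. The node $v$ is flagged. Then $|F|$ grows, and $\Psi$ falls by at least $1$.
2. Some $u\in\operatorname{nb}(v)$ has $|\tilde X_u-m_u|>2\tau$. Then every survivor with $y_u$ equal to $m_u$, or on the side of $m_u$ opposite to $\tilde X_u$, violates (2). These are at least half of $\mathcal C$, so $\Psi$ falls by at least $1$.
3. Neither holds. A survivor satisfying (a) then has $|y_u-\tilde X_u|>2\tau$. A survivor satisfying (b) has $|(\Theta y)_v-\xi_v|>2\tau\sqrt{\Theta_{vv}}$. So all exposed survivors are eliminated, and $\Psi$ falls by at least $-\log_2(1-f_v)\ge f_v$.

**Targeted tests.** If $v$ fails to expose some $y\in\mathcal C$, then
$$|(\Theta m-\xi^F)_v|\le3\tau\sqrt{\Theta_{vv}}+4\tau\theta_v\le7\tau\theta_v,$$
because $\sqrt{\Theta_{vv}}\le\Theta_{vv}\le\theta_v$. A targeted test therefore has $f_v=1$, and there are at most $H$ of them.

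**Blind tests.** Consider a round with a blind test, so that $|(\Theta m-\xi^F)_v|\le7\tau\theta_v$ for all $v$. Fix $y\in\mathcal C$, let $U$ be the set of nodes exposing it, and put
$$\psi=\Theta y-\xi^F=\Theta(y-m)+(\Theta m-\xi^F).$$
By (a) and (3), Lemma 3.2 applies to $w=y-m$ with $a=4\tau$. Hence
$$\Big|\sum_{v\in U}\Sigma_{tv}\psi_v\Big|\le(4+7)\,\tau K\pi(U).$$
The vector $\psi$ has at most $2s$ non-zero entries. Those outside $U$ are at most $3\tau\sqrt\kappa$ in absolute value, since (b) fails there. So
$$\Big|\sum_{v\notin U}\Sigma_{tv}\psi_v\Big|\le6s\tau\sqrt\kappa .$$
The two sums add up to $y_t-(\Sigma\xi^F)_t$. By the loop condition and (2), this has absolute value at least $z-2\tau$. Therefore
$$11\tau K\pi(U)\ge z-2\tau-6s\tau\sqrt\kappa\ge z/2 .$$
Averaging over $y\in\mathcal C$ gives
$$\sum_v\pi_vf_v\ge\frac{z}{22\tau K}.\tag{4}$$

The sum of $f_v$ over all tests performed is at most $H$. By (4), each blind test contributes at least $z/(22\tau K)$ to this sum in conditional expectation. By monotone convergence, the expected number of blind tests is at most $22\tau KH/z$. In particular, the loop ends almost surely, and its stopping rule is the claimed inequality. If $z>22\tau K$, then (4) contradicts $f_v\le1$, so no blind test occurs. ∎

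## B PROOFS FOR THE LOWER BOUNDS

In each proof, we draw the root cause uniformly from the family and bound the average success probability. It then suffices to consider deterministic methods that never repeat a read. Standardization is a known rescaling, so in B.2 and B.3 we let $\Sigma$ and $\mu$ refer to the unstandardized variables.

We use a standard fact about adaptive reads from $\mathcal N(m,\Sigma)$ or $\mathcal N(m+w,\Sigma)$. Write $J(S)=w_S^T\Sigma_{SS}^{-1}w_S$. Given the values on $S$, the two conditional laws of a new coordinate $v$ are Gaussian with the same variance. By block inversion, their squared standardized mean difference is
$$\frac{(w_v-\Sigma_{vS}\Sigma_{SS}^{-1}w_S)^2}{\Sigma_{vv}-\Sigma_{vS}\Sigma_{SS}^{-1}\Sigma_{Sv}}=J(S\cup\{v\})-J(S).\tag{5}$$
Let $P_m$ and $P_{m+w}$ be the laws of the transcript, and let $S$ be the final set of known coordinates, including $t$. The chain rule for the Kullback–Leibler divergence gives
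$$\mathrm{KL}(P_m\,\|\,P_{m+w})=\tfrac12\,\mathbb E_m\,J(S).\tag{6}$$

### B.1 Proof of Theorem 5.1

**The model.** Take the complete $b$-ary tree of depth $L$ with top node $t$, and let $\rho=1/(4b)$. For a leaf $r$, direct all edges away from $r$ and give them weight $\rho$. The noise variance is $1$ at $r$ and $1-\rho^2$ elsewhere. Perturb $r$ by $z\rho^{-L}$. Then $T=\{r\}$, and
$$\Sigma_{uv}=\rho^{\operatorname{dist}(u,v)},\qquad\mu_u=z\rho^{\operatorname{dist}(u,r)-L}.$$
In particular, $\Sigma$ and $\mu_t=z$ do not depend on $r$.

The matrix $(1-\rho^2)\Theta$ has diagonal entries $1+\rho^2(\deg v-1)$, entries $-\rho$ on the edges, and zeros elsewhere. By Gershgorin's theorem, its eigenvalues lie in $[0.72,1.28]$. So $\kappa<2$.

**Adaptive reads.** The law of $X'$ does not depend on $r$, so we may fix its value and reveal it. Identify nodes with words over $b$ letters. The value read at $u$ is then determined by the length of the common prefix of $u$ and $r$.

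We simulate each read by yes/no questions, maintaining a known prefix $w$ of $r$. While $w$ is a proper prefix of $u$, ask whether the next letters of $u$ and $r$ agree. Extend $w$ after a yes, and stop after a no. This determines the value at $u$ with at most one no. Treat the output as one more read; if it is correct, it produces only yeses.

A successful run with $Q$ reads thus gives a string with exactly $L$ yeses and at most $Q$ noes, ending in a yes. This string determines $r$, and there are $\binom{L+Q}{L}$ such strings. For $Q\le bL/10$, the success probability is at most
$$\binom{L+Q}{L}b^{-L}\le\Big(e\Big(\frac1b+\frac1{10}\Big)\Big)^L<\frac12 .$$

**Fixed reads.** Unread sibling leaves produce identical readings when they are the root cause. So at most $Q+b^{L-1}$ leaves are identified. Since $p\le\frac{12}{11}b^L$, this is less than $b^L/2$ for $Q\le p/3$. ∎

### B.2 Proof of Theorem 5.2

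**Parameters.** For the first claim, let $\rho=1$ and $\ell=2\log_2p$. For the second, let $\rho=2^{-\varepsilon/2}$ and $\ell=p^{2\varepsilon}/(1-\rho^2)$. We prove the lower bound $\sqrt p/(40z\sqrt\ell)-1$, which implies both claims. We may assume that it is positive.

Let $q$ be the least power of two with $q\ge z^2\ell$. Let $n$ be the largest power of two with $3n^2q\le p$, and put $n'=nq$. Since $q<2z^2\ell$ and $12n^2q>p$,
$$n>\frac{\sqrt p}{5z\sqrt\ell}>8.\tag{7}$$

**The model.** The graph has three parts.

- For each $i\le n$, a complete binary *row tree* $R_i$ is directed from a source $r_i$ to the leaves $(i,1),\dots,(i,n')$.
- For each $j\le n'$, a complete binary *column tree* is directed from the leaves $(1,j),\dots,(n,j)$ to a node $c_j$.
- A final complete binary tree is directed from $c_1,\dots,c_{n'}$ to $t$.

This uses fewer than $3nn'\le p$ nodes, and we add isolated nodes to reach $p$. All edge weights are $\rho/\sqrt2$, and all noise terms are independent standard Gaussians. Every neighborhood has at most five nodes.

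The graph is layered, with depth $L=\log_2n+2\log_2n'\le2\log_2p-1$. Between consecutive layers, $A$ is $\rho$ times a matrix with orthonormal rows or columns. Hence $\|A\|=\rho$ and $A^{L+1}=0$. For each $v$, the $v$th rows of the powers $A^k$ have disjoint supports. It follows that
$$\frac14\le\lambda_{\min}(\Sigma),\qquad\lambda_{\max}(\Sigma)\le\Big(\sum_{k=0}^L\rho^k\Big)^2,\qquad1\le\Sigma_{vv}\le\sum_{k=0}^L\rho^{2k}.$$
So the correlation matrix has condition number at most $4(\sum_{k=0}^L\rho^k)^3$. This is at most $32\log_2^3p$ for $\rho=1$, and at most $4(1-\rho)^{-3}$ for $\rho<1$. In both cases, $\Sigma_{tt}\rho^{-2L}\le\ell$.

In model $i$, perturb $r_i$ by $\delta=z\sqrt{n\ell}\le\sqrt p$, and call the resulting mean $\mu^{(i)}$. Then $T=\{r_i\}$, with $\xi'_{r_i}=\delta$ and $\Theta_{r_ir_i}\le2$. These two values are unchanged by standardization, since $r_i$ has variance one. There are $n'$ paths of length $L$ from $r_i$ to $t$, so
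$$\mu^{(i)}_t=\delta\rho^L/\sqrt n\ \ge\ z\sqrt{\Sigma_{tt}} .$$

**Decomposing the mean.** Let $w^{(i)}$ be the restriction of $\mu^{(i)}$ to the non-leaf nodes of the column trees. Let $m$ be its restriction to the non-leaf nodes of the final tree, which does not depend on $i$. Then $\mu^{(i)}$ and $m+w^{(i)}$ differ only on $R_i$.

A node $v$ at height $h$ in a column tree has $w^{(i)}_v\ne0$ for exactly $2^h$ indices $i$. For these, $|w^{(i)}_v|\le\delta/\sqrt{2^hn'}$. Hence, for every node $v$,
$$\frac1n\sum_i\big(w^{(i)}_v\big)^2\le\frac{\delta^2}{nn'}\le\frac1n.\tag{8}$$

**Bounding the success probability.** At the cost of one extra read, assume that the method reads its output. Let $Q$ bound the total number of reads, and let $G_i$ be the event that a node of $R_i$ is read. Success in model $i$ implies $G_i$.

Write $P_0$ and $P_i$ for the transcript laws under the means $m$ and $m+w^{(i)}$. With the same noise, the runs under $\mu^{(i)}$ and $m+w^{(i)}$ coincide until $R_i$ is first read. So the success probability in model $i$ is at most $P_i(G_i)$.

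The row trees are disjoint, so $\sum_iP_0(G_i)\le Q$. By (6), (8), $w^{(i)}_t=0$ and $\lambda_{\min}(\Sigma_{SS})\ge1/4$,
$$\frac1n\sum_i\mathrm{KL}(P_0\|P_i)\le2\,\mathbb E_0\sum_{v\in S}\frac1n\sum_i\big(w_v^{(i)}\big)^2\le\frac{2Q}n .$$
Pinsker's and Jensen's inequalities now give
$$\frac1n\sum_iP_i(G_i)\le\frac Qn+\sqrt{\frac Qn}.$$
This is below $1/2$ for $Q\le n/8$. Together with (7), and after subtracting the extra read, the bound follows. ∎

### B.3 Proof of Theorem 5.4

We use the existence of cubic expanders (Bollobás, 1988). There is $h>0$ such that, for all large even $n$, some simple 3-regular graph $\Gamma$ on $n$ vertices has at least $h|U|$ edges leaving each vertex set $U$ with $|U|\le n/2$. Take $n\ge10$ and orient $\Gamma$ arbitrarily.

**The model.** Create a source node $W_e\sim\mathcal N(0,\sigma^2)$ for each edge. For each vertex, create the node
$$Y_v=\sum_{e\text{ into }v}W_e-\sum_{e\text{ out of }v}W_e+N_v .$$
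A binary tree with unit weights sums the $Y_v$ into $t$. All noise terms are independent, and those of the non-source nodes are standard Gaussian. There are $p=7n/2-1$ nodes, and every neighborhood has at most seven.

The $W_e$ cancel at $t$, so $\Sigma_{tt}=2n-1$. In model $r$, perturb $Y_r$ by $\delta=z\sqrt{2n-1}$, and call the resulting mean $\mu^{(r)}$. The standardized alarm then has mean $z$, and the standardized score of $Y_r$ has mean $\delta/\sqrt2$. The shortlist $T_r$ consists of $Y_r$ and its three parents, so each node lies in at most two shortlists. Choose $\sigma=100\,n^{3/2}\delta$.

**A large component remains.** Let the method make fewer than $hn/4$ reads. For a set $S$ of known coordinates, delete from $\Gamma$ the edges $e$ with $W_e\in S$, and let $\Gamma(S)$ be the largest remaining component.

This component has more than $3n/4$ vertices. Otherwise, some union of components would have between $n/4$ and $3n/4$ vertices. At least $hn/4$ edges would leave it, and all of them would have been deleted. In particular, the sets $\Gamma(S)$ decrease as $S$ grows.

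**Its vertices are nearly indistinguishable.** Let $r,r'\in\Gamma(S)$, and join them by a path of unread edges. Shifting the $W_e$ on this path by $\pm\delta$, with suitable signs, raises $Y_r$ by $\delta$, lowers $Y_{r'}$ by $\delta$, and fixes the other $Y_v$. On the coordinates in $S$, this shift turns model $r'$ into model $r$. It has length at most $\delta\sqrt n$. By the data processing inequality, $w=\mu^{(r)}-\mu^{(r')}$ therefore satisfies
$$J(S)\le n\delta^2/\sigma^2=(100n)^{-2}.\tag{9}$$

**Coupling.** Define a reference run, with law $P_0$, that does not depend on $r$. When $v$ is requested after $S$, draw its value from its conditional law given the earlier values in model $r'$, where $r'$ is the first vertex of $\Gamma(S\cup\{v\})$. The alarm counts as the first request.

Couple this run step by step with the run in model $r$. Suppose the transcripts agree so far and $r\in\Gamma(S\cup\{v\})$. By (5) and (9), the next values can be coupled to differ with probability at most $1/(100n)$. There are fewer than $4n$ steps. With $S$ the final set, the success probability in model $r$ is thus at most
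$$P_0\big(r\notin\Gamma(S)\big)+P_0(\text{output}\in T_r)+0.04 .$$
Its average over $r$ is at most $1/4+2/n+0.04<1/2$. Success therefore requires at least $hn/4\ge hp/16$ reads. ∎
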